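# Attainable Vibration Spectra of Charged Multi-Segmented Pendula, Dyson's Chain, and the Limits of Spectral Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Riser proposed the charged $N$-segment pendulum as a model highly connected system, and found numerically that its density of modes has a plateau at zero frequency. We determine which limiting spectra this system can have when its like-sign charges are arbitrary and its segment lengths have bounded ratios. Up to any fixed relative error in frequency and $O(N/\sqrt{\log N})$ modes, the pendulum has the spectrum of a nearest-neighbor string. An example shows that this rate is optimal. For equal masses and lengths, it is also the sharp order of the number of modes above a band gap of fixed relative width. For i.i.d. masses and lengths bounded away from zero and infinity, the attainable limits are exactly the scale mixtures of the spectrum of Dyson's chain. This gives an optimal lower bound on the plateau. The spectral dimension never exceeds one, and every value in $(0,1]$ occurs. For every positive mass shift, we construct a deterministic pendulum with the limiting spectrum of the Feinberg–Riser random matrix model. Finally, the reduction to a string fails for every power-law force that decays faster than Coulomb's.

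## I. INTRODUCTION

### A. Small Oscillations of a Charged Pendulum

The system of [1,2] consists of $N\ge2$ massless rods, hinged in a chain that hangs from a fixed site $0$ in gravity $g\ge0$ and moves in a plane. Segment $i$ has length $l_i$ and joins sites $i-1$ and $i$. Site $a\geq1$ has mass $m_a>0$, and sites $0,\dots,N$ carry charges $Q_a\ge0$. We always assume that $g>0$ or that all charges are positive, and we write $\kappa=\max l_i/\min l_i$.

A pair of sites $a<b$ *spans* segment $i$ if $a<i\le b$. In the straight equilibrium its distance is $r_{ab}=l_{a+1}+\dots+l_b$, and its force is $w_{ab}=w_{ba}=Q_aQ_b/r_{ab}^2$. The tension in segment $i$ is

$$T_i=g\sum_{a\ge i}m_a+\sum_{a<i\le b}w_{ab}>0 .\tag{1}$$

Let $\theta_i$ be the small angles of the rods, and let $y_a=\sum_{i\le a}l_i\theta_i$ be the transverse displacements, with $y_0=0$. The mass and stiffness matrices of [1] are the quadratic forms $M=\sum_a m_ay_a^2$ and $K=D-P$, where

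$$D=\sum_i\frac{T_i}{l_i}(y_i-y_{i-1})^2,\qquad P=\sum_{a<b}\frac{w_{ab}}{r_{ab}}(y_b-y_a)^2.\tag{2}$$

In the angles, $D$ is diagonal with entries $l_iT_i$, and $P$ is the matrix called $\tilde U$ in [1]. By Cauchy–Schwarz, each pair contributes no more to $P$ than to $D$. Hence $0\le K\le D$.

The eigenvalues $\lambda=\omega^2$ solve $\det(K-\lambda M)=0$. Let $n(\omega)$ count the eigenfrequencies in $[0,\omega]$. If $n/N$ has a limit $F$ as $N\to\infty$, we define the plateau height and the spectral dimension by

$$\tilde\rho(0)=\lim_{\omega\downarrow0}\frac{F(\omega)}{\omega},\qquad d_S=\lim_{\omega\downarrow0}\frac{\log F(\omega)}{\log\omega},$$

whenever these limits exist. On the basis of simulated pendula and a solvable matrix model, Feinberg and Riser suggested that $d_S=1$ is universal for highly connected systems.

### B. The Tension String

Dropping $P$ leaves a chain with masses $m_i$ and nearest-neighbor springs $T_i/l_i$. We call it the *tension string* and denote its counting function by $n_0$.

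Such chains are well understood. Dyson [3] and Schmidt [4] treated random coefficients; see [5] for recent work. Slowly varying coefficients lead to mixtures of arcsine laws [6]. The uniform uncharged pendulum is solved by Laguerre polynomials [7], which accounts for the Marchenko–Pastur law observed in [1].

The closest work we know on charged chains, apart from [1,2], is that of Morigi and Fishman [8]. They computed the short-wavelength modes of a trapped chain of equal ions by Dyson's method, under the hypothesis that only nearest neighbors matter. For equal charges on a pendulum, the logarithmic growth of the diagonal of $K$, noted in [1], suggests a similar approximation. The difficulty is to control arbitrary charges, which may cluster on many scales or vary over many orders of magnitude.

### C. Plan of the Paper

Section II proves the reduction to the tension string and shows that its rate cannot be improved. Section III classifies the limiting spectra and derives the lower bound on the plateau. Section IV realizes the random matrix law of [1] by a pendulum. Section V treats other power-law forces. The letters $c,C$ denote positive absolute constants, which we do not optimize.

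## II. REDUCTION TO A NEAREST-NEIGHBOR STRING

### A. An Inequality for Arbitrary Charges

We measure the non-local part of $K$ by

$$\tau=\operatorname{Tr}D^{-1}P=\sum_{i=1}^N\tau_i,\qquad \tau_i=\frac{l_i}{T_i}\sum_{a<i\le b}\frac{w_{ab}}{r_{ab}} .\tag{3}$$

A single $\tau_i$ can be close to one. We shall show that no choice of charges makes this happen often.

**Lemma 1.** *Let $c_0,\dots,c_h\ge0$ have sum one, and put $S_\ell=\sum_{j<\ell}c_j$. Omitting terms with zero numerator,*

$$\sum_{\ell=1}^h\sqrt{\frac{c_{\ell-1}c_\ell}{S_\ell(1-S_\ell)}}\le6 .$$

*Proof.* Put $v=\sqrt{S_\ell}$, $\alpha=v-\sqrt{S_{\ell-1}}$ and $\beta=\sqrt{S_{\ell+1}}-v$. Then $\alpha\le v$, $c_{\ell-1}\le2\alpha v$ and $c_\ell=\beta(2v+\beta)$. Therefore

$$c_{\ell-1}c_\ell/S_\ell\le4\alpha\beta+2\beta^2\le2(\alpha+\beta)^2 .$$

Taking square roots and telescoping gives $\sum_\ell\sqrt{c_{\ell-1}c_\ell/S_\ell}\le2\sqrt2$. By reflection, the same holds with $1-S_\ell$ in the denominator. Since $1/(S(1-S))=1/S+1/(1-S)$, the sum in the lemma is at most $4\sqrt2$. ∎

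**Lemma 2.** *Every pendulum satisfies $\tau\le C\kappa^3N/\sqrt{\log N}$.*

*Proof.* By continuity we may take all charges positive. Removing gravity increases $\tau$. Replacing all lengths by one costs at most a factor $\kappa^3$. So assume $g=0$ and $l_i=1$.

Set $Q_a=0$ outside $[0,N]$, and for $k\ge0$ define

$$A_k(i)=4^{-k}\Big(\sum_{i-2^k\le a<i}Q_a\Big)\Big(\sum_{i\le b<i+2^k}Q_b\Big).$$

A pair spanning $i$ occurs in $A_k(i)$ exactly when $2^k\ge\max(i-a,b-i+1)$. This maximum lies between $(b-a)/2$ and $b-a$. Summing a geometric series gives, for $1\le p\le3$,

$$\sum_{a<i\le b}\frac{Q_aQ_b}{(b-a)^p}\asymp\sum_{k\ge0}2^{(2-p)k}A_k(i).\tag{4}$$

With $\Sigma(i)=\sum_jA_j(i)$, it follows that

$$\tau_i\le C\sum_{k\ge0}2^{-k}A_k(i)/\Sigma(i).\tag{5}$$

Next we compare two scales. Let $k\le j$, $2^j\le N$ and $h=2^{j-k}$. Consider a progression $i_\ell=i_0+\ell2^k$, and let $c_\ell$ be the charge on $[i_\ell,i_\ell+2^k)$ for $0\le\ell\le h$. For $1\le\ell\le h$,

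$$4^kA_k(i_\ell)=c_{\ell-1}c_\ell,\qquad 4^jA_j(i_\ell)\ge(c_0+\dots+c_{\ell-1})(c_\ell+\dots+c_h).$$

By Lemma 1 and homogeneity, the sum of $\sqrt{A_k/A_j}$ over those of $i_1,\dots,i_h$ that lie in $[1,N]$ is at most $6h$. Any $2^j$ consecutive integers split into $2^k$ such progressions. Hence

$$\sum_{i=1}^N\sqrt{A_k(i)/A_j(i)}\le6\cdot2^j\lceil N/2^j\rceil\le12N.\tag{6}$$

Let $H=\lfloor\log_2N\rfloor$, and let $\mathcal J$ be the set of integers in $[H/2,H]$. For $k\le H/2$, convexity of $t^{-1/2}$ gives

$$\frac{A_k}{\Sigma}\le\sqrt{\frac{A_k}{\Sigma}}\le|\mathcal J|^{-3/2}\sum_{j\in\mathcal J}\sqrt{\frac{A_k}{A_j}} .$$

By (6), the sum of this over $i$ is at most $12N/\sqrt{|\mathcal J|}$. The terms of (5) with $k>H/2$ contribute at most $CN2^{-H/2}$ to $\tau$. Since $|\mathcal J|\ge H/2$, the lemma follows. ∎

### B. Comparison of the Two Spectra

**Theorem 1.** *For arbitrary masses, gravity and like-sign charges, all $\omega>0$ and all $0<\epsilon<1$,*

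$$n_0(\omega)\le n(\omega)\le n_0\Big(\frac{\omega}{\sqrt{1-\epsilon}}\Big)+\frac{C\kappa^3N}{\epsilon\sqrt{\log N}}.\tag{7}$$

*Proof.* The first inequality follows from $K\le D$. The positive semi-definite matrix $D^{-1/2}PD^{-1/2}$ has at most $\tau/\epsilon$ eigenvalues above $\epsilon$. Thus $K\ge(1-\epsilon)D$ on a subspace of codimension at most $\tau/\epsilon$. Apply the min–max principle and Lemma 2. ∎

### C. Band Gaps and Optimality of the Rate

The order $N/\sqrt{\log N}$ is also visible in the spectrum of the pendulum alone.

**Theorem 2.** *Let $m_i=l_i=1$.*

*(a) Let gravity and the like-sign charges be arbitrary, and let $\lambda_{\max}$ be the largest eigenvalue. Suppose $0<\lambda<\lambda_{\max}$ lies at distance at least $\gamma\lambda_{\max}$ from the spectrum, where $0<\gamma<1$. Then at most $C\gamma^{-3}N/\sqrt{\log N}$ eigenvalues exceed $\lambda$.*

*(b) Fix $0<\delta\le1/4$ and $g=0$. For all large $N$ there are positive charges and an integer $J\ge c\sqrt\delta\,N/\sqrt{\log N}$ with the following property. The pendulum has $J$ eigenvalues in $[3/4,1]$ and all the others in $[0,\delta]$, and*

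$$n(\sqrt\delta)\ge n_0(1)+J .$$

Part (b) shows that the dependence on $N$ is optimal in (a), and also in (7) for every fixed $\epsilon$.

*Proof of (a).* Scale $K$ so that $\lambda_{\max}=1$. Adjacent pairs contribute equally to $D$ and $P$. Delete them from both, and mark the resulting quantities by primes, so that $K=D'-P'$.

In the angle basis, $K_{ii}\ge T_i'/2$ and the off-diagonal entries of $K$ are non-positive. A unit displacement of site $i$ has $\theta=e_i-e_{i+1}$, or $\theta=e_N$ if $i=N$. It therefore has $K\ge K_{ii}$ and $M=1$. Consequently $T_i'\le2$.

In the same basis, $P'_{ii}\le2\tau_iT_i'$. This is clear if $\tau_i\ge1/2$. Otherwise $w_{i-1,i}\le\tau_iT_i\le T_i/2$, so that $P'_{ii}\le\tau_iT_i\le2\tau_iT_i'$. Summing over $i$ gives $\sum_{b-a\ge2}w_{ab}\le4\tau$. Also $gN\le T_1'\le2$. Thus the numbers $f_a=g+\sum_{b:|b-a|\ge2}w_{ab}$ satisfy

$$|T'_{a+1}-T'_a|\le f_a,\qquad\sum_{a=1}^Nf_a\le8\tau+2.\tag{8}$$

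Let $R=\lceil64/\gamma^2\rceil$. Suppose that $T_i'>\lambda/4$ and $i+R\le N$. Choose $k$ with $4T_i'\sin^2(k/2)=\lambda$. Set $y_a=e^{\mathrm ika}$ for $i\le a<i+R$ and $y_a=0$ elsewhere, and put $V_i=\sum_{i\le a<i+R}f_a$.

We estimate $(K-\lambda)y$ in the displacement basis. Freezing the tension at $T_i'$ changes $D'y$ by at most $4V_i\|y\|$. With frozen tension, $(D'-\lambda)y$ has at most four nonzero entries, each of modulus at most $2$. Finally, $\|P'y\|\le\|P'y\|_1\le V_i$. Hence

$$\gamma\le\frac{\|(K-\lambda)y\|}{\|y\|}\le5V_i+\frac4{\sqrt R},$$

and so $V_i\ge\gamma/10$.

By (8), at most $R+10R(8\tau+2)/\gamma$ segments have $T_i'>\lambda/4$. On the subspace where their angles vanish, $K\le D'\le\lambda M$. Min–max and Lemma 2 finish the proof. ∎

*Proof of (b).* Let

$$p=\Big\lceil\sqrt{300(1+\log N)/\delta}\,\Big\rceil,\qquad J=\lfloor(N-2)/p\rfloor .$$

Put unit charges on the triples $\{jp,jp+1,jp+2\}$, $1\le j\le J$, and a small charge $\eta>0$ on every other site.

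The pairs inside a triple centered at $a$ contribute $\frac18(y_{a-1}-2y_a+y_{a+1})^2$ to $K$. This form has the single nonzero eigenvalue $3/4$. The same pairs contribute $\frac54[(y_a-y_{a-1})^2+(y_{a+1}-y_a)^2]$ to $D$, with nonzero eigenvalues $5/4$ and $15/4$.

A given segment receives tension from at most $d+1\le2d$ pairs of triples whose indices differ by $d$. Each supplies at most nine pairs of sites, at distance at least $dp/2$. This tension is therefore at most $72(1+\log N)/p^2<\delta/4$.

For small $\eta$, the remaining parts of $K$ and $D$ thus lie between $0$ and $\delta M$. Weyl's inequalities locate the spectrum of the pendulum as claimed, and give $n_0(1)=N-2J$. ∎

## III. THE ATTAINABLE DENSITIES OF MODES

### A. Slow Variation of the Tension

The charges may be very irregular, but the tension they produce is not.

**Lemma 3.** *If $\phi$ is continuous on $[0,\infty]$, then*

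$$\frac1N\sum_{i<N}|\phi(T_{i+1})-\phi(T_i)|\longrightarrow0,$$

*uniformly over all pendula with $\kappa$ below a fixed bound.*

*Proof.* Lipschitz functions that are eventually constant are dense in $C[0,\infty]$. It therefore suffices to treat $\phi(T)=\min(T,A)$.

Fix an integer $h$, and let $\hat T_i$ be the tension due to gravity and to pairs with $b-a>h$. By (3), $T_i-\hat T_i\le\kappa h\tau_iT_i$. Concavity of $\phi$ then gives

$$0\le\phi(T_i)-\phi(\hat T_i)\le A\kappa h\tau_i .$$

Consider a run of at most $h+1$ consecutive segments. A pair with $b-a>h$ that spans one of them spans the first or the last. On the run, $\hat T$ is thus the sum of two non-negative monotone sequences $u$ and $v$. Since $\phi(u+v)=\phi(\phi(u)+\phi(v))$, the variation of $\phi(\hat T)$ along the run is at most $2A$. Hence

$$\sum_{i<N}|\phi(T_{i+1})-\phi(T_i)|\le2A\lceil N/h\rceil+2A\kappa h\tau .$$

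Divide by $N$, let $N\to\infty$ using Lemma 2, and then let $h\to\infty$. ∎

### B. Classification of the Limits

For the rest of Section III, the pairs $(m_i,l_i)$ are i.i.d. with values in a compact subset of $(0,\infty)^2$. Constants are allowed, and brackets denote expectations.

Consider Dyson's chain with masses $m_i$ and springs $1/l_i$. Its normalized counting function converges almost surely to a deterministic continuous distribution function $\mathcal N(\omega)$ [9]. Continuity makes the convergence uniform in $\omega$. For $m_i=l_i=1$, one has $\mathcal N(\omega)=\frac2\pi\arcsin(\omega/2)$ on $[0,2]$.

**Theorem 3.** *For almost every realization of these masses and lengths,*

$$\sup_{g,\,Q,\,\omega>0}\Big|\frac{n(\omega)}N-\frac1N\sum_{i=1}^N\mathcal N\Big(\frac{\omega}{\sqrt{T_i}}\Big)\Big|\longrightarrow0 .\tag{9}$$

*Let gravity and the like-sign charges be chosen freely for each $N$, possibly depending on the realization. The probability distributions on $[0,\infty)$ that arise as subsequential limits of $n/N$ are exactly*

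$$F_\nu(\omega)=\int\mathcal N(\omega/\sqrt t)\,d\nu(t),\tag{10}$$

*where $\nu$ is a probability measure on $[0,\infty)$ and $\mathcal N(\infty)=1$. Each is attained along the full sequence with $g=0$ and positive charges.*

*Proof.* Put $\phi(t)=\mathcal N(t^{-1/2})$. Cut the tension string into blocks of $R$ segments, and pin the upper end of each block. Each cut removes one rank-one form and adds another, so it changes the counting function by at most one.

For a full block $B$, let $n_B$ be its counting function at unit tension, and put $e_B=\sup_\omega|n_B(\omega)/R-\mathcal N(\omega)|$. With the actual tensions, its count at frequency one lies between $n_B((\max_BT_i)^{-1/2})$ and $n_B((\min_BT_i)^{-1/2})$. Therefore

$$\Big|n_0(1)-\sum_i\phi(T_i)\Big|\le R\sum_Be_B+R\sum_{i<N}|\phi(T_{i+1})-\phi(T_i)|+\frac NR+R .$$

The $e_B$ are i.i.d., do not involve $g$ or the charges, and have mean tending to zero as $R\to\infty$. Divide by $N$, apply the strong law and Lemma 3, and then let $R\to\infty$. This proves (9) for $n_0$ at $\omega=1$.

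Multiplying the charges by $\beta$ and $g$ by $\beta^2$ multiplies all frequencies by $\beta$ and all tensions by $\beta^2$. Uniformity in $g$ and $Q$ thus implies uniformity in $\omega$. Theorem 1 transfers the result to $n$, because $\mathcal N$ is uniformly continuous as a function of $\log\omega$.

Given a limit of $n/N$, pass to a subsequence along which the empirical law of the $T_i$ converges to some $\nu$ on $[0,\infty]$. Then (9) gives (10). Since the limit has total mass one, $\nu$ has no mass at infinity.

Conversely, given $\nu$, choose for each $N$ numbers $t_1>\dots>t_N>t_{N+1}=0$ whose empirical law tends to $\nu$. Set $g=0$ and

$$Q_b=(t_b-t_{b+1})\,r_{0b}^2/Q_0,\qquad1\le b\le N .$$

At fixed $N$ we have $T_i\to t_i$ as $Q_0\to\infty$. Taking $Q_0$ large enough for each $N$ completes the proof. ∎

### C. An Optimal Lower Bound on the Plateau

We use the classical acoustic behavior of Dyson's chain,

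$$\mathcal N(\omega)\sim\frac{\sqrt{\langle m\rangle\langle l\rangle}}{\pi}\,\omega\qquad(\omega\downarrow0).\tag{11}$$

To recall why it holds, note that the cutting argument above gives $|R\mathcal N-\langle n_B\rangle|\le1$. By the strong law, the rescaled mass distribution and Green's function $\min(r_{0a},r_{0b})$ of the first block converge to those of a homogeneous string as $R\to\infty$. For fixed $z$, the counts $n_B(z/R)$ are bounded and eventually lie within $2$ of $z\sqrt{\langle m\rangle\langle l\rangle}/\pi$. Letting $z\to\infty$ and using monotonicity of $\mathcal N$ gives (11).

**Corollary.** *Every limit in Theorem 3 satisfies*

$$\tilde\rho(0)=\frac{\sqrt{\langle m\rangle\langle l\rangle}}{\pi}\int\frac{d\nu(t)}{\sqrt t}\in(0,\infty].\tag{12}$$

*In particular, $d_S\le1$ whenever $d_S$ exists. If $\omega_{\rm rms}^2=\int\omega^2dF_\nu$ is finite and nonzero, then*

$$\tilde\rho(0)\ge\frac{\sqrt2}{\pi\,\omega_{\rm rms}} .\tag{13}$$

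*Equality holds exactly when the masses and lengths are non-random and $\nu$ is a point mass.*

*Proof.* By (11), $\mathcal N(\omega)/\omega$ is bounded. Thus (12) follows from dominated convergence if the integral is finite, and from Fatou's lemma otherwise.

The trace of the dynamical matrix of Dyson's chain gives

$$\omega_{\rm rms}^2=\Big\langle\frac1{m_1l_1}+\frac1{m_1l_2}\Big\rangle\int t\,d\nu .$$

Apply Jensen's inequality to the strictly convex functions $1/(ml)$ and $t^{-1/2}$. This gives (13) and its equality case. ∎

### D. Explicit Densities

We now treat the scaling of [1], with a charge profile added. In our units, masses, lengths and charges are $N$ times those of [1], and $g$ is $N$ times smaller. Our $\omega$ is therefore their $\omega/N$.

**Proposition.** *Let $(m_a,l_a,\xi_a)$ be i.i.d. in a compact subset of $(0,\infty)^3$. Take*

$$g=\frac{g_0}N,\qquad Q_a=\frac{\xi_a}{\sqrt{\log N}}\;q\Big(\frac{a+1}{N+2}\Big),$$

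*where $q\ge0$ is continuous on $[0,1]$, and positive on $(0,1)$ if $g_0=0$. Then almost surely $n/N$ converges to*

$$F(\omega)=\int_0^1\mathcal N\Big(\frac{\omega}{\sqrt{t(x)}}\Big)dx,\qquad t(x)=g_0\langle m\rangle(1-x)+\frac{\langle\xi\rangle^2q(x)^2}{\langle l\rangle^2}.\tag{14}$$

*Proof.* By (9), it suffices to show that $T_i-t(i/N)\to0$ uniformly for $i/N$ in compact subsets of $(0,1)$.

By Hoeffding's inequality and Borel–Cantelli, the averages of $m$, $l$ and $\xi$ over intervals in $[0,N]$ of length at least $\log^2N$ converge uniformly to their means, almost surely. This handles gravity.

In the Coulomb sum, remove the factor $1/\log N$ and put $u=i-a$, $v=b-i+1$. Each term is $O((u+v)^{-2})$. Terms with $\min(u,v)\le\log^3N$ contribute $O(\log\log N)$. For a small fixed $\eta>0$, terms with $\max(u,v)\ge\eta N$ contribute $O_\eta(1)$.

In the remaining terms, $r_{ab}=\langle l\rangle(u+v)(1+o(1))$. Both values of $q$ differ from $q(i/N)$ by an amount that vanishes with $\eta$. Group $u$ and $v$ into blocks of length between $\log^2N$ and $3\log^2N$. On each pair of blocks $u+v$ is constant up to a factor $1+o(1)$, so each $\xi$ may be replaced by its mean. Finally,

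$$\sum_{\log^3N<u,v<\eta N}(u+v)^{-2}\sim\log N .$$

Let $N\to\infty$ and then $\eta\to0$. ∎

All six pendula in Fig. 1 of [1] have unit means and constant $q=\mathcal Q$. Their plateau height is therefore

$$\tilde\rho(0)=\frac{2}{\pi\big(\mathcal Q+\sqrt{\mathcal Q^2+g_0}\big)},$$

with or without disorder. The uniform, purely Coulomb pendulum attains equality in (13).

For the uniform pendulum with $g_0>0$, (14) gives the density of eigenvalues

$$\varrho(\lambda)=\frac{\sqrt{(4\mathcal Q^2+4g_0-\lambda)_+}-\sqrt{(4\mathcal Q^2-\lambda)_+}}{2\pi g_0\sqrt\lambda}.$$

For $g_0=0$ it gives $1/\big(\pi\sqrt{\lambda(4\mathcal Q^2-\lambda)}\big)$. At the upper edge, the first density vanishes and the second diverges. The finite band-end jump seen in [1] at $N=16384$ is thus absent from the limiting density.

Finally, take unit means, $g_0=0$ and $q(x)=x^\alpha$ with $\alpha>1$. Then (14) gives

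$$F(\omega)\sim\omega^{1/\alpha}\int_0^\infty\mathcal N(u^{-\alpha})\,du,$$

and the integral converges by (11). Hence $d_S=1/\alpha$. Together with the case of constant $q$, this realizes every spectral dimension in $(0,1]$ by fully connected Coulomb pendula.

## IV. A DETERMINISTIC PENDULUM WITH THE SPECTRUM OF THE RANDOM MATRIX MODEL

The matrix model of [1] is $(C_2^\dagger C_2+\mu)^{-1}C_1^\dagger C_1$. Here $\mu>0$, and $C_1,C_2$ are independent complex Ginibre matrices with entries of variance $1/N$.

We use the following results of [1, Secs. II C–D]. The limiting eigenvalue law has a density $\varrho_\mu$, supported on an interval $[0,x_1]$ and positive in its interior. The function $u(z)=z\int\varrho_\mu(\lambda)(z-\lambda)^{-1}d\lambda$ satisfies

$$(1+z)u^3-z(2+\mu+\mu z)u^2+z(1+\mu+2\mu z)u-\mu z^2=0.\tag{15}$$

After rescaling, $\varrho_\mu$ tends to the Marchenko–Pastur law as $\mu\to\infty$, which is the spectrum of the uniform uncharged pendulum. This coincidence extends to the whole family.

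**Theorem 4.** *For every $\mu>0$ there is a continuous increasing profile $q$ such that the pendulum of the Proposition, with $m_a=l_a=\xi_a=1$ and $g_0=0$, has limiting eigenvalue density $\varrho_\mu$.*

The method is Abel inversion, familiar from the representation of equilibrium measures as arcsine mixtures [10]. What must be shown is that the inverse is a positive measure.

*Proof.* We first show that $\Phi(\lambda)=\operatorname{Re}u(\lambda-\mathrm i0)$ increases on $(0,x_1)$. For $0\le v\le1$, let $\sigma(v)>1$ be the unique solution of

$$v=\frac{\sigma}{\sigma-1}-\mu\sigma .$$

It is continuous and decreasing in $v$. The cubic (15) can be written as

$$u^3+zu(u-1)(u-1-\mu)-\mu z^2(u-1)^2=0 .$$

Substitution shows that $u=v$ is a root at $z=\lambda(v):=\sigma v/(1-v)$. Moreover,

$$\mu\lambda(v)-v=\frac{v}{(1-v)(\sigma(v)-1)} .\tag{16}$$

The right side increases strictly from $0$ to $\infty$ on $[0,1)$. So $\lambda(v)$ does too, and $\mu\lambda-v$ is an increasing function of $\lambda$.

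For $0<\lambda<x_1$, the three roots of (15) are $v$ and the non-real pair $u(\lambda\pm\mathrm i0)$. Their sum is $\mu\lambda+2\lambda/(1+\lambda)$. Hence

$$2\Phi(\lambda)=\frac{2\lambda}{1+\lambda}+(\mu\lambda-v).$$

Thus $\Phi$ is continuous and strictly increasing, with $\Phi(0+)=0$. The same is then true of

$$W(b)=\frac1\pi\int_0^1\frac{\Phi(bx)}{\sqrt{x(1-x)}}\,dx,\qquad0\le b\le x_1 .$$

Now integrate $u(z)/\sqrt{z(z-b)}$ around $[0,x_1]$, using the branch of the root that is cut along $[0,b]$ and behaves like $z$ at infinity. Since $u(\infty)=1$, the integral is $2\pi\mathrm i$. By (15), $u$ is bounded near the cut, so we may collapse the contour onto it. The part over $(0,b)$ gives $W(b)$, and we obtain

$$1=W(b)+\int_b^{x_1}\sqrt{\frac{\lambda}{\lambda-b}}\,\varrho_\mu(\lambda)\,d\lambda .\tag{17}$$

In particular $W(x_1)=1$, so $W$ is a distribution function.

For an integer $p\ge1$, integrate $pb^{p-1}(1-W(b))$ over $[0,x_1]$ and use (17). The beta integral $pB(p,\tfrac12)=4^p/\binom{2p}p$ yields

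$$\int\lambda^p\varrho_\mu(\lambda)\,d\lambda=\binom{2p}p\int(b/4)^p\,dW(b).$$

The right side is the $p$-th moment of $\omega^2$ under (14) for the profile

$$q(x)=\tfrac12\sqrt{W^{-1}(x)} .$$

Both laws have compact support, so they coincide. ∎

## V. COULOMB'S LAW AS THE BORDERLINE

Replace the Coulomb force by $w_{ab}=Q_aQ_b\,r_{ab}^{-1-s}$ with $s>0$. To second order, bending shortens the distance between sites $a$ and $b$ by

$$\frac12\Big[\sum_{a<i\le b}l_i\theta_i^2-\frac{(y_b-y_a)^2}{r_{ab}}\Big].$$

Equations (1) and (2) therefore remain valid. For positive charges, $M$ and $K$ are still full matrices in the angles.

**Theorem 5.** *(a) For $0<s<1$, one has $\tau\le C\kappa^3N^{(1+s)/2}$. Theorems 1 and 3 and the Corollary remain true.*

*(b) For $s>1$, the pendulum with $m_i=l_i=Q_a=1$ and $g=0$ has a limiting spectrum with $\tilde\rho(0)=\infty$ and*

$$d_S=\max\Big(\frac2{1+s},\frac12\Big).$$

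*The upper bound in (7) fails, even with an arbitrary error $o(N)$.*

*Proof.* (a) As in Lemma 2, reduce to $g=0$ and unit lengths. By (4), inequality (5) holds with each $A_k$ replaced by $B_k=2^{(1-s)k}A_k$. For $k\le H$, (6) gives

$$\sum_i\frac{B_k(i)}{\sum_jB_j(i)}\le\sum_i\sqrt{\frac{B_k(i)}{B_H(i)}}\le12N\,2^{(1-s)(k-H)/2}.$$

Summing against $2^{-k}$ proves the bound, since the scales $k>H$ contribute $O(1)$. The later proofs are unchanged, except that $r_{0b}^{1+s}$ replaces $r_{0b}^2$ in the construction for Theorem 3.

(b) In the displacement basis, pairs with $b-a>R$ contribute an operator of norm at most $4\sum_{d>R}d^{-s}$. The rest of $K$ differs from a circulant matrix by rank $O(R)$. Letting $N\to\infty$ and then $R\to\infty$, the limiting eigenvalue law is that of

$$\Lambda(k)=4\sin^2\frac k2\,\sum_{d\ge2}d^{-2-s}\Big[d^2-\frac{\sin^2(dk/2)}{\sin^2(k/2)}\Big],$$

with $k$ uniform on $(0,\pi)$.

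The bracket equals $\sum_{i,j=1}^d(1-\cos((i-j)k))$, which is comparable to $d^4k^2$ when $dk\le\pi$. When $dk\ge\pi$ it lies in $[d^2/2,d^2]$, because $d\sin(\pi/2d)\ge\sqrt2$. Thus, with constants depending on $s$,

$$\Lambda(k)\asymp k^2\sum_{d\ge2}d^{-s}\min(1,d^2k^2)\asymp\begin{cases}k^{1+s},&1<s<3,\\ k^4\log(2\pi/k),&s=3,\\ k^4,&s>3.\end{cases}$$

This gives the stated $d_S$ and $\tilde\rho(0)=\infty$. Away from the ends, however, the tension tends to the constant $\sum_{d\ge1}d^{-s}$. The tension string therefore has a finite plateau, which is incompatible with the upper bound in (7). ∎

The quartic dispersion for $s>3$ is the electrostatic bending stiffness known from the theory of screened polyelectrolytes [11].

*Summary.* For like-sign Coulomb charges and comparable segment lengths, a pendulum is spectrally a nearest-neighbor string, up to the optimal error $N/\sqrt{\log N}$ in (7). With bounded i.i.d. masses and lengths, its limiting spectra are the mixtures (10). One half of the universality proposed in [1] then holds for all charges: the plateau never vanishes. The other half does not, since the plateau can be infinite and every $d_S\in(0,1]$ occurs. For faster power-law forces and no gravity, even the uniform pendulum has $d_S<1$. These results concern the counting of modes, and do not determine eigenvectors or level spacings.
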